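\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{\textbf{H}\hspace{-4pt}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\bk}{\bar\kappa}
\newcommand{\cP}{\mathcal{P}}

\title{Limits of variance reduction for MCMC\\ with log-concave targets}
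\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control variates, preconditioners and transport maps are fitted during a Markov Chain Monte Carlo (MCMC) run in the hope that the conditioning of the target will be paid for once, and not once per effective sample. We show that this is impossible in the worst case, even for strongly log-concave targets. In dimension $d$ and with condition number $\kappa$, every algorithm that estimates one coordinate of the mean to accuracy $\varepsilon$ needs $\sqrt{\kappa\wedge d}\,\varepsilon^{-2}$ queries to the potential, up to logarithmic factors. The algorithm may start at stationarity and use derivatives of all orders, and $\varepsilon$ may be exponentially small in a power of $\kappa\wedge d$. The same cost per sample applies to samplers trained in advance. Earlier lower bounds of order $\sqrt\kappa$ concern a single sample and use Gaussian targets, which are known exactly after $d+1$ gradient evaluations. The proof constructs a convex potential with a narrow, randomly curved valley, and bounds the speed at which any algorithm can follow it.
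\end{abstract}

\section{Introduction}

Let $U:\R^d\to\R$ be a smooth potential with $\Id\preceq \DD^2U\preceq\kappa\Id$, and let $\pi$ be the probability measure with density proportional to $\e^{-U}$. We consider the computation of $\pi(f)=\int f\,\dd\pi$ for a $1$-Lipschitz function $f$. The average of $N$ independent draws has mean squared error at most $1/N$. An MCMC algorithm replaces these draws by a trajectory built from evaluations of $U$ and $\nabla U$. Its efficiency is measured by the number of evaluations it spends for the equivalent of one draw.

Brosse, Durmus, Meyn, Moulines and Radhakrishnan \cite{BDMMR} study this quantity for the Langevin algorithms and for Random Walk Metropolis. For a small step size $\gamma$, they show that the asymptotic variance is close to $\sigma_\infty^2(f)/\gamma$, where $\sigma^2_\infty(f)$ is the asymptotic variance of the diffusion with generator
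\[
\mathscr L g=-\langle\nabla U,\nabla g\rangle+\Delta g .
\]
Here $\sigma_\infty^2(f)\le 2$, so a step size of order $1/\kappa$ suggests a cost of order $\kappa$ per effective sample. They then replace $f$ by $f+\mathscr Lg$, with $g$ fitted on the trajectory, and observe variance reductions by factors of several thousands. Related constructions appear in \cite{AC,MSI,DK,OGC,BIMNS}, and more recent ones combine such ideas with history-dependent dynamics or normalizing flows \cite{Hu,LTD}.

This paper asks how much any method of this kind can achieve. Two facts suggest that the gain could be unlimited. If $\pi$ is Gaussian, then $d+1$ gradient evaluations provide a control variate that makes the estimate of the mean exact. For a fixed smooth target, growing families of control variates converge faster than the Monte Carlo rate \cite{OGC}. One may therefore hope to reach accuracy $\varepsilon$ at a cost such as $\operatorname{poly}(d,\kappa)+\varepsilon^{-2}$, in which the geometry of $\pi$ is learned only once.

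Our main result is that the two costs multiply. Take $f(x)=x_1$. An algorithm that receives $n_0$ exact draws from $\pi$, and evaluates $U$ and all its derivatives at $n$ adaptively chosen points, has worst-case mean squared error at least
\begin{equation}\label{eq:intro}
\frac{1}{1+n_0+n/\sqrt{\kappa\wedge d}}\,,
\end{equation}
up to logarithmic factors, as long as $n+n_0$ is at most exponential in a small power of $\kappa\wedge d$. Thus, for $d\geq\kappa$, it takes about $\sqrt\kappa$ queries to gain the information of one independent draw, whatever the sampler and the post-processing. We also prove that a sampler trained with such a budget still needs this many queries for each new sample, even at constant accuracy in total variation.

Section~\ref{sec:method} explains the construction and relates it to earlier work. Section~\ref{sec:results} states the theorems, defines the potentials and gives the two propositions on which the theorems rest. The proofs are in Sections~\ref{sec:proofs} and~\ref{sec:visits}, and some estimates on Gaussian fields are in the Appendix.

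\subsection*{Notation}

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and maximum norms, and $\|\cdot\|$ for operator norms. We set $[K]=\{1,\dots,K\}$, $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. For $w\in\R^K$ and $R\subset[K]$, $w_R$ is the subvector $(w_i)_{i\in R}$. The cardinality of $R$ is $|R|$, and the distance to the empty set is $+\infty$. The Gaussian law $\mathcal N(0,\Id/2)$ is denoted by $\mu$ in every dimension. Total variation takes values in $[0,1]$, and $\KL$ is the relative entropy. Hessian bounds for functions with Lipschitz gradient are meant almost everywhere. The letters $c,C$ denote positive absolute constants that may change at each occurrence.

\section{Curved valleys and lower bounds for MCMC methods}\label{sec:method}

\subsection{Method}

This subsection is informal and ignores logarithmic factors. Take $K=\sqrt\kappa$ and $m=K^2$. Write $x=(x_1,y,z)\in\R\times\R^m\times\R^K$ and $u=y/\sqrt m$, so that a typical $u$ has norm of order one. Our potentials are close to
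\[
|x|^2+K\,|z-b(u)|_\infty ,
\]
where $b=(b_1,\dots,b_K)$ consists of independent random fields with unit variance and unit correlation length. Most of the mass of $\pi$ lies in the \emph{valley} $\{|z-b(u)|_\infty\le1/4\}$.

As a function of $y$, each $b_i$ has a Hessian of order $m^{-1/2}$. The valley can therefore bend without destroying convexity, although $b$ has too many independent values to be learned. A maximum reveals only its largest coordinate, so reaching the valley at a new position $u$ takes about $K$ queries. Smoothing the maximum over a width $1/K$ gives a Hessian of order $K^2=\kappa$.

The difficulty is that the algorithm need not start again at each position. Once it knows $b(u)$, it can choose $z$ so that all coordinates tie for the maximum, read them together, and extrapolate along a curve. To prevent this, we make $b$ a sum over dyadic scales. At distance $a$ from the places where it has been read, $b_i$ has an unpredictable part of order $a^2$. Only about $1/a$ such coordinates can be made to tie. One query thus advances about $1/a$ coordinates by a length $a$, for a total progress of order one whatever $a$ is. Advancing all $K$ coordinates by a unit length costs $K$ queries.

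Finally, we couple $x_1$ to $\theta+g(u)$, where $g$ is another random field and $\theta$ is unknown. The coupling vanishes outside the valley, and the mean of $x_1$ is approximately proportional to $\theta$. Each separate region of the valley that is visited carries a bounded amount of information on $\theta$, which leads to \eqref{eq:intro}.

\subsection{Comparison with other lower bounds for Monte Carlo simulation}

The closest results give one of the factors $\sqrt\kappa$ and $\varepsilon^{-2}$ without the other. Chewi, de Dios Pont, Li, Lu and Narayanan \cite{CDLLN} prove that one sample from a Gaussian requires about $(\sqrt\kappa\log d)\wedge d$ gradient queries. A Gaussian is determined by $d+1$ gradients or by one second-order query, so this does not constrain long runs, trained samplers or methods that use Hessians. Ge, Lee and Lu \cite{GLL} prove that a normalizing constant requires $d^{1-o(1)}\varepsilon^{-2+o(1)}$ queries at bounded condition number. Their argument hides independent perturbations in many cells, as in classical bounds for randomized integration \cite{Bak}.

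Without convexity, a multiplicative bound follows from hiding mass in small sets: Math\'e and Novak \cite{MN} obtain an error of order $\sqrt{B/n}$ for densities whose values vary by a factor $B$. Convexity excludes such hidden wells. For a single sample, Zhou and Suzuki \cite{ZS} prove a bound of order $\kappa$ under a log-Sobolev inequality, and a superpolylogarithmic bound in $d$ for well-conditioned log-concave targets. Other negative results concern noisy gradients \cite{CBL} or the effect of linear preconditioning on the condition number \cite{HL}. To our knowledge, no earlier bound for exact queries to a log-concave target multiplies a power of $\kappa$ by the number of effective samples.

We do not prove a matching upper bound. The Metropolis adjusted Langevin algorithm needs about $\kappa\sqrt d$ queries per sample from a warm start \cite{WSC}, and $d^{o(1)}$ queries suffice at constant accuracy when $\kappa=2$ \cite{OAI}. Randomized Hamiltonian dynamics relaxes in a time of order one \cite{LW,EL}, and its fastest oscillations have period of order $\kappa^{-1/2}$. Our bound is the cost that this dynamics would have if each period could be simulated with a bounded number of queries.

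Several ingredients of the proof are borrowed. Hiding coordinates behind a maximum goes back to Nemirovski and Yudin \cite{NY}; see \cite{GN} for local smoothing and \cite{BGP} for an information-theoretic treatment. Following a moving minimizer is studied in online optimization \cite{MBD}, where the motion is imposed, whereas here the algorithm chooses it. The unpredictability of our fields is a form of local nondeterminism \cite{Ber}. The estimates on intersections of high-dimensional balls are of the type used in locality-sensitive hashing \cite{AI}.

\section{Lower bounds for the error of MCMC estimators}\label{sec:results}

\subsection{Main results}

We consider the following potentials and algorithms.

\begin{assumption}\label{H:U}
$U\in\mathrm C^\infty(\R^d,\R)$, each derivative of $U$ of order at least two is bounded, $\Id\preceq\DD^2U\preceq\kappa\Id$, and $|\nabla U(0)|\le\sqrt d$.
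\end{assumption}

\begin{assumption}\label{H:alg}
The algorithm receives a random seed and $n_0\geq0$ independent draws from $\pi$. It then makes $n\geq1$ queries. A query is a point of $\R^d$, and the answer consists of the values of $U$ and of all its derivatives at that point. Each query, and the output, is a measurable function of what has been received before.
\end{assumption}

Computation between queries is unrestricted. In particular, \textbf{H}\ref{H:alg} covers the estimator of \cite{BDMMR} for any family of control functions and any fitting criterion. The case $n_0=1$ covers chains started at stationarity. Throughout, we set
\[
\bk=\kappa\wedge d,\qquad \Lambda=\log\{\bk(n+n_0)\},
\]
and we assume $\bk\ge3$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_1$ with the following property. Assume $\bk\ge\Lambda^{C_1}$. For every algorithm satisfying \textbf{H}\ref{H:alg} with output $\hat x\in\R$, there is a potential satisfying \textbf{H}\ref{H:U} such that, with probability at least $1/3$,
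\[
|\hat x-\pi(x_1)|\ \ge\ \Lambda^{-C_1}\Big(1+n_0+\frac{n}{\sqrt{\bk}}\Big)^{-1/2}.
\]
\end{theorem}
\begin{proof} See Section~\ref{sec:proof-main}. \end{proof}

\begin{corollary}
There is an absolute constant $C_2$ with the following property. Let $\varepsilon\in(0,1)$ satisfy $\bk\wedge\varepsilon^{-1}\ge\log^{C_2}(\bk/\varepsilon)$. Suppose that an algorithm satisfying \textbf{H}\ref{H:alg} with $n_0\le1$ achieves $|\hat x-\pi(x_1)|<\varepsilon$ with probability greater than $2/3$ for every potential satisfying \textbf{H}\ref{H:U}. Then
\[
n\ \ge\ \frac{\sqrt{\kappa\wedge d}}{\varepsilon^2\,\log^{C_2}(\bk/\varepsilon)}\,.
\]
\end{corollary}
\begin{proof}
We may assume $n\le\sqrt{\bk}\,\varepsilon^{-2}$, so that $\Lambda\le3\log(\bk/\varepsilon)$. For $C_2$ large, Theorem~\ref{thm:main} applies and gives $2+n/\sqrt{\bk}\ge\varepsilon^{-2}\Lambda^{-2C_1}\geq4$. The claim follows.
\end{proof}

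The next result concerns samplers that first learn a preconditioner, a proposal or a generative model. A \emph{trained sampler} runs a training phase satisfying \textbf{H}\ref{H:alg}. Using the outcome, a fresh seed and $q$ further queries, it then returns a point of $\R^d$. Let $\hat\pi$ be the law of this point conditionally on the training phase.

\begin{theorem}\label{thm:train}
There is an absolute constant $C_3$ with the following property. Assume $\bk\ge\Lambda^{C_3}$. Suppose that, for every potential satisfying \textbf{H}\ref{H:U}, a trained sampler achieves $\|\hat\pi-\pi\|_{\mathrm{TV}}\le1/4$ with probability at least $1/2$. Then $q\ge\Lambda^{-C_3}\sqrt{\bk}$.
\end{theorem}
\begin{proof} See Section~\ref{sec:proof-train}. \end{proof}

These are worst-case statements, and they are compatible with large gains on nearly Gaussian posteriors. We have not optimized the powers of the logarithms.

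\subsection{The potentials}

Let $\ell=\ell_0+\lceil\Lambda\rceil$, where the integer $\ell_0$ is a large absolute constant. The constants $c,C$ below do not depend on $\ell_0$, and we freely use inequalities that hold for $\ell_0$ large enough. The constants $C_1$ and $C_3$ are chosen after $\ell_0$. Since $\Lambda\geq\log3>1$, $\ell$ is bounded by a fixed power of $\Lambda$. Set
\begin{gather*}
K=\lfloor\ell^{-16}\sqrt{\bk}\rfloor,\qquad m=K^2\ell^{30},\qquad J=1+\lfloor\log_2K\rfloor,\qquad \delta=1/(K\ell),\\
\eta=\ell^{-15},\qquad \lambda=\ell^{-2},\qquad \rho_\star=\ell^{-1},\qquad \rho_j=2^{-j}\ell^{-6}\quad(0\le j\le J).
\end{gather*}
The assumption on $\bk$ ensures $K\ge1$. We also have
\begin{equation}\label{eq:sizes}
1+m+K\le d,\quad \log m\le\ell,\quad K(n+n_0)\le\e^{\ell-\ell_0},\quad J\le2\ell,\quad\rho_J\ge1/m .
\end{equation}

Let $\T=(\R/5m\mathbb Z)^m$ be the flat torus, with distance $\dist$ and Lebesgue measure $\vol$. For $\rho\in[1/m,1]$, define
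\[
\varphi_\rho(v)\propto\{m-\dist(v,0)^2/\rho^2\}_+^4,\qquad
B_\rho(u)=\{v\in\T:\dist(u,v)^2\le\rho^2(m+1)\},
\]
with the normalization $\int\varphi_\rho^2=1$. If $W$ is a Gaussian white noise on $\T$, then $\varphi_\rho*W$ is a stationary Gaussian field with unit variance. Near $u$, it depends only on the restriction of $W$ to $B_\rho(u)$.

\begin{lemma}\label{lem:field}
Let $\rho\in[1/m,1]$.
\begin{enumerate}[(i)]
\item Let $\xi$ be a vector of at most $m$ independent copies of $\varphi_\rho*W$. Then $\xi$ has a $\mathrm C^2$ version and, for $r=1,2$,
\[
\E\sup_{u\in\T,\,|p|=1}\|\DD^r\langle p,\xi\rangle(u)\|\le C\rho^{-r}\sqrt{m\log m}.
\]
\item For all $u,u'\in\T$, $\int_{B_\rho(u')}\varphi_\rho(v-u)^2\,\dd v\le C\exp\{-\dist(u,u')^2/(64\rho^2)\}$.
\item $(\int\varphi_\rho)^2\ge c\vol B_\rho(0)$.
\item If $u_1,\dots,u_k$ lie within distance $a\rho$ of a common point, with $a\in(0,1]$, then
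\[
\vol\bigcup_{i\le k}B_\rho(u_i)\le\big(\e+k\,\e^{-1/(16a^2)}\big)\vol B_\rho(0).
\]
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app}. \end{proof}

We next define the smoothed maximum, its threshold and its active set. For a vector $w$ indexed by a nonempty subset of $[K]$, let
\begin{gather*}
M(w)=\max_{|p|_1\le1}\Big\{\langle p,w\rangle-\frac\delta2|p|^2\Big\},\qquad
s(w)=\min\Big\{s\ge0:\sum_i(|w_i|-s)_+\le\delta\Big\},\\
A(w)=\{i:|w_i|\ge s(w)-\delta/K\}.
\end{gather*}

\begin{lemma}\label{lem:max}
\begin{enumerate}[(i)]
\item $M$ is convex, $|\nabla M|\le1$, $\nabla M$ is $\delta^{-1}$-Lipschitz, and
\[(|w|_\infty-\delta/2)_+\le M(w)\le|w|_\infty.\]
\item If $R\supset A(w)$, then $A(w_R)=A(w)$ and $|w_R|_\infty=|w|_\infty$. If $|w'-w|_\infty\le\delta/(2K)$, then $M(w')=M(w'_{A(w)})$.
\item If $\emptyset\ne S\subset A(w)$, then $\sum_{i\in S}(|w_i|-\min_{k\in S}|w_k|)\le2\delta$.
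\end{enumerate}
\end{lemma}
\begin{proof}
The maximizer $p=\nabla M(w)$ is the projection of $w/\delta$ on the unit $\ell_1$ ball. Together with the definition, this gives (i). The projection satisfies $|p_i|=(|w_i|-s(w))_+/\delta$, so
\[
M(w)=s(w)+\frac1{2\delta}\sum_i(|w_i|-s(w))_+^2 .
\]
Deleting coordinates with $|w_i|\le s(w)$ changes neither $s$ nor $M$. This is clear if $s(w)=0$. Otherwise, the sum over the remaining coordinates in the definition of $s$ equals $\delta$ at $s(w)$, and is strictly larger below $s(w)$. The first part of (ii) follows, since $s(w)\leq|w|_\infty$. For the second part, $s$ is $1$-Lipschitz for $|\cdot|_\infty$, so $i\notin A(w)$ implies $|w'_i|\le s(w')$. In (iii), each term is at most $(|w_i|-s(w))_++\delta/K$.
\end{proof}

Take independent white noises $W_\star$ and $W_{i,j}$, for $i\in[K]$ and $0\le j\le J$, and set
\[
g=\varphi_{\rho_\star}*W_\star,\qquad b_i=\sum_{j=0}^J4^{-j}\,\varphi_{\rho_j}*W_{i,j}.
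\]
Write $x=(x_1,y,z,x')\in\R\times\R^m\times\R^K\times\R^{d-1-m-K}$. Let $u\in\T$ be the class of $y/\sqrt m$, and let $w=z-b(u)$. Fix a smooth function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/6]$ and to $0$ on $[1/5,\infty)$. For $\theta\in[0,1]$, define
\begin{equation}\label{eq:U}
U_\theta(x)=|x|^2+\delta^{-1}M(w)-\log\big\{1+\eta\,\chi(M(w))\sin(\theta+g(u))\sin x_1\big\},
\end{equation}
and let $\pi_\theta$ be the associated probability measure.

\begin{proposition}\label{prop:good}
For every $\theta\in[0,1]$, we have $\E\,\KL(\pi_\theta\,|\,\mu)\le K\ell$. Moreover, the following statements hold on an event $\mathcal G_\theta$, determined by the fields, of probability at least $0.95$.
\begin{enumerate}[(i)]
\item The map $x\mapsto w$ is $\ell^7$-Lipschitz, $\nabla U_\theta$ is Lipschitz, $\Id\preceq\DD^2U_\theta\preceq\kappa\Id$, and $|\nabla U_\theta(0)|\le\sqrt d/2$.
\item $\pi_\theta\{M(w)\le1/6\}\ge3/4$ and $\pi_\theta^{\otimes2}\{\dist(u,u')<1/2\}\le\e^{-\ell^2}$.
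\item $|\pi_\theta(x_1)-\alpha\eta\sin\theta|\le\eta\,\e^{-2\ell}$ for some $\alpha\in[1/6,1/4]$.
\end{enumerate}
\end{proposition}
\begin{proof} See Section~\ref{sec:proof-good}. \end{proof}

\subsection{Running an algorithm on the potentials}\label{sec:run}

Let $\tau>0$, let $\psi$ be a smooth even probability density supported in the ball of radius $\tau/3$, and set $\tilde U_\theta=U_\theta*\psi$, with associated measure $\tilde\pi_\theta$. We take $\tau$ so small that
\begin{equation}\label{eq:tau}
\ell^7\tau\le\frac{\delta}{2K},\quad
\tau\le\rho_J(\sqrt{m+1}-\sqrt m),\quad
\kappa\tau\le\frac12,\quad
(n_0+1)(\e^{\kappa\tau^2}-1)\le\eta\,\e^{-2\ell}.
\end{equation}
On $\mathcal G_\theta$, the potential $\tilde U_\theta$ satisfies \textbf{H}\ref{H:U}, and $0\le\tilde U_\theta-U_\theta\le\kappa\tau^2$. The variance of $x_1$ under $\pi_\theta$ is at most one by strong convexity. Hence
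\begin{equation}\label{eq:moll}
|\tilde\pi_\theta(x_1)-\pi_\theta(x_1)|\le\eta\,\e^{-2\ell},\qquad
(n_0+1)\|\tilde\pi_\theta-\pi_\theta\|_{\mathrm{TV}}\le\e^{-2\ell}.
\end{equation}

Fix an algorithm satisfying \textbf{H}\ref{H:alg}, extended arbitrarily to all sequences of answers. We define an experiment with law $\PP_\theta$. Draw the fields, and give the algorithm $n_0$ independent draws from $\pi_\theta$. Round its $t$-th query to the nearest point $x^t$ of a fixed lattice with covering radius at most $\tau/3$. Let $u^t,z^t,w^t$ be the corresponding values of $u,z,w$, and set $A_t=A(w^t)$. We call $t$ a \emph{visit} if $|w^t|_\infty\le1/4$.

Define $U^t$ on the ball of radius $\tau$ around $x^t$ by \eqref{eq:U}, with $w$ replaced by $w_{A_t}$, and with $\eta$ replaced by $0$ if $t$ is not a visit. The algorithm receives the value and derivatives of $U^t*\psi$ at its unrounded query. By Lemma~\ref{lem:max} and \eqref{eq:tau}, $U^t=U_\theta$ on this ball whenever $\mathcal G_\theta$ holds. On that event, the answers are therefore those of $\tilde U_\theta$.

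For every realization of the fields, once $A_t$ is given, the answer depends on the noises only through
\begin{itemize}
\item the restrictions of $W_{i,j}$ to $B_{\rho_j}(u^t)$, for $i\in A_t$ and $0\le j\le J$;
\item the restriction of $W_\star$ to $B_{\rho_\star}(u^t)$, if $t$ is a visit.
\end{itemize}

Scan the visits in order, and keep $t$ if $u^t$ is at distance at least $6\lambda$ from the positions of all visits kept before. Let $\cP$ be the set of kept visits. The following bound is the central step of the paper.

\begin{proposition}\label{prop:visits}
For every algorithm satisfying \textbf{H}\ref{H:alg}, $\ \E_0|\cP|\le C\ell\,(n_0+n/K)$.
\end{proposition}
\begin{proof} See Section~\ref{sec:visits}. \end{proof}

\section{Proofs of Proposition~\ref{prop:good} and Theorems~\ref{thm:main} and~\ref{thm:train}}\label{sec:proofs}

We use the following Markov property. Suppose that independent white noises are uncovered on a finite sequence of sets. Each set is chosen from a countable family, on the basis of earlier observations and of independent randomness. Then, conditionally on the observations, the noises on the remaining sets are independent white noises. This follows by conditioning on each possible sequence of sets. The rounding in Section~\ref{sec:run} makes our families countable.

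\subsection{Proof of Proposition~\ref{prop:good}}\label{sec:proof-good}

(i) Each derivative in $y$ contributes a factor $m^{-1/2}=\delta\ell^{-14}$. By Lemma~\ref{lem:field}(i), \eqref{eq:sizes} and Markov's inequality, the following bounds on derivatives in $x$ hold everywhere, with probability at least $0.98$:
\begin{align*}
\|\DD w\|&\le1+C\ell^{1/2}\sum_{j}4^{-j}\rho_j^{-1}\le\ell^7,\\
\sup_{|p|\le1}\|\DD^2\langle p,w\rangle\|&\le C\ell^{1/2}m^{-1/2}\sum_j4^{-j}\rho_j^{-2}\le C\ell^{-1/2}\delta,\\
|\nabla\{g(u)\}|+\|\DD^2\{g(u)\}\|&\le\ell^2 .
\end{align*}
Let $H(x)=M(w)$. Lemma~\ref{lem:max}(i) gives $|\nabla H|\le\ell^7$ and
\[
-C\ell^{-1/2}\delta\,\Id\preceq\DD^2H\preceq(\ell^{14}\delta^{-1}+C\ell^{-1/2}\delta)\Id .
\]
We have $U_\theta=|x|^2+\delta^{-1}H+\Gamma(H,g(u),x_1)$, where the first and second derivatives of $\Gamma$ are bounded by $C\eta$. Consequently,
\[
\DD^2U_\theta=2\Id+(\delta^{-1}+\partial_1\Gamma)\DD^2H+E,\qquad\|E\|\le C\eta\ell^{14}=C/\ell .
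\]
Since $0\le\delta^{-1}+\partial_1\Gamma\le2\delta^{-1}$, the eigenvalues lie between $2-C\ell^{-1/2}\ge1$ and $3+2K^2\ell^{16}\le\kappa$. Also, $|\nabla U_\theta(0)|\le3K\ell^8\le\sqrt d/2$.

(ii) Let $Z=\mu(\e^{-H/\delta})\le1$ and $\nu=Z^{-1}\e^{-H/\delta}\mu$. Since $\sin x_1$ is odd,
\begin{equation}\label{eq:density}
\pi_\theta=\{1+\eta\,\chi(H)\sin(\theta+g(u))\sin x_1\}\,\nu .
\end{equation}
Thus $(y,z,x')$ has the same law under $\pi_\theta$ and $\nu$, and $\KL(\pi_\theta\,|\,\mu)\le\log(2/Z)$.

For fixed $y$, restrict the integral in $z$ to the cube $|w|_\infty\le1/\ell$, on which $H/\delta\le K$. The density of $\mathcal N(0,1/2)$ at $t$ is at least $\e^{-t^2}/2$, so
\[
\int\e^{-H/\delta}\mu(\dd z)\ge\ell^{-K}\exp\{-2K-2|b(u)|^2\}.
\]
Jensen's inequality and $\E|b(u)|^2\le16K/15$ give $\E\log(2/Z)\le K(6+\log\ell)$. This proves the bound on the relative entropy.

By Markov's inequality, $Z\ge\e^{-K\sqrt\ell}$ with probability at least $0.99$. On this event,
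\[
\nu\{H>1/6\}\le\e^{K\sqrt\ell-K\ell/6}\le1/4 .
\]
Under $\mu^{\otimes2}$, the vector $(y-y')/\sqrt m$ has law $\mathcal N(0,\Id/m)$. Its norm lies in $[1/2,2]$ except with probability $2\e^{-cm}$, and it then equals $\dist(u,u')$. Therefore
\[
\nu^{\otimes2}\{\dist(u,u')<1/2\}\le2\e^{2K\sqrt\ell-cm}\le\e^{-\ell^2}.
\]

(iii) Since $\mu(x_1\sin x_1)=\e^{-1/4}/2$, \eqref{eq:density} yields
\[
\pi_\theta(x_1)/\eta=\tfrac12\e^{-1/4}\,\nu\big(\chi(H)\sin(\theta+g(u))\big).
\]
Condition on $b$ in the event of (ii). The field $g$ is independent of $b$, so the right side has mean $\alpha\sin\theta$, with $\alpha=\frac12\e^{-3/4}\nu(\chi(H))\in[1/6,1/4]$.

For jointly Gaussian standard variables, the covariance of two $1$-Lipschitz functions is bounded by the absolute value of the correlation. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:field}(ii), the correlation of $g(u)$ and $g(u')$ is at most $C\e^{-\ell^2/512}$ when $\dist(u,u')\ge1/2$. With (ii), the conditional variance of $\pi_\theta(x_1)/\eta$ is thus at most $C\e^{-\ell^2/512}$. By Chebyshev's inequality, (iii) fails with conditional probability at most $0.01$. \qed

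\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

Let $\theta_1=\ell^{-1}(1+n_0+n/K)^{-1/2}$ and $\beta=\theta_1/\int\varphi_{\rho_\star}$. Replacing $g$ by $\theta_1+g$ amounts to adding the drift $\beta\,\dd v$ to $W_\star$. We compare $\PP_0$ and $\PP_{\theta_1}$ by generating the observations in the following order.

First reveal $b$, the seed and the components $(y,z,x')$ of the $n_0$ draws. By \eqref{eq:density}, they are independent of $W_\star$, and their law does not depend on $\theta$. For each draw, uncover the possibly drifted noise on the ball $B_{\rho_\star}$ around its rounded position, and generate $x_1$ from \eqref{eq:density}. Then run the algorithm, uncovering this noise on $B_{\rho_\star}(u^t)$ at each visit.

The two experiments differ only in the conditional law of each newly uncovered part of the noise. On a set of volume $v$, the relative entropy between a white noise and its drifted version is $\beta^2v/2$. By the chain rule, the relative entropy between the two laws of all the observations is $\beta^2\E_0[V]/2$, where $V$ is the total uncovered volume.

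Every visit lies within $6\lambda=(6/\ell)\rho_\star$ of a kept visit. Lemma~\ref{lem:field}(iv) and \eqref{eq:sizes} give
\[
V\le\big\{n_0+(\e+n\e^{-\ell^2/576})|\cP|\big\}\vol B_{\rho_\star}(0)\le(n_0+4|\cP|)\vol B_{\rho_\star}(0).
\]
By Lemma~\ref{lem:field}(iii) and Proposition~\ref{prop:visits}, the relative entropy is at most $C\theta_1^2\ell(n_0+n/K)\le C/\ell$. By Pinsker's inequality, the two laws of $\hat x$ are within $0.1$ in total variation.

By \eqref{eq:sizes}, $\e^{-2\ell}\le\theta_1/100$. Proposition~\ref{prop:good}(iii) then shows that
\[
\pi_0(x_1)\le0.01\,\eta\theta_1\ \text{ on }\mathcal G_0,\qquad
\pi_{\theta_1}(x_1)\ge0.15\,\eta\theta_1\ \text{ on }\mathcal G_{\theta_1}.
\]
Suppose that $|\hat x-\pi_\theta(x_1)|<\eta\theta_1/20$ with conditional probability at least $0.6$, for both values of $\theta$ and all fields in $\mathcal G_\theta$. Comparing $\hat x$ with $0.08\,\eta\theta_1$ would identify $\theta$ with probability at least $0.57$ in both experiments. The total variation distance would then be at least $0.14$, a contradiction.

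Hence, for some $\theta$ and some fields in $\mathcal G_\theta$, the error is at least $\eta\theta_1/20$ with probability greater than $0.4$. Take $U=\tilde U_\theta$ for these fields. By \eqref{eq:moll}, with probability at least $1/3$ the error of the algorithm on $U$ is at least
\[
\eta\theta_1/40\ge\ell^{-25}\big(1+n_0+n/\sqrt{\bk}\big)^{-1/2},
\]
where we used $K\ge\ell^{-16}\sqrt{\bk}/2$. \qed

\subsection{Proof of Theorem~\ref{thm:train}}\label{sec:proof-train}

We may assume $q\le\bk$. Let $N=\lceil\bk\rceil(n+n_0)$. After one training phase, run the sampling phase $N$ times with independent seeds, and query each output. This is an algorithm with $n'=n+N(q+1)$ queries, and $\log\{\bk(n'+n_0)\}\le4\Lambda$. We use the construction of Section~\ref{sec:results} with $n'$ in place of $n$ and with $\theta=0$.

By \eqref{eq:moll}, with probability at least $0.4$ the event $\mathcal G_0$ holds and $\|\hat\pi-\pi_0\|_{\mathrm{TV}}\le1/3$. Condition on such fields and such a training phase. Couple the $N$ outputs with independent draws from $\pi_0$, so that each pair differs with probability at most $1/3$.

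By Proposition~\ref{prop:good}(ii), the expected number of pairs that agree and satisfy $M(w)\le1/6$ is at least $5N/12$. After rounding, each of them satisfies $|w|_\infty\le1/6+\delta$, and so produces a visit. Except with probability $N^2\e^{-\ell^2}\le1/12$, the draws have positions at mutual distances at least $1/2$. The rounded positions are then more than $12\lambda$ apart, so no two lie within $6\lambda$ of the same kept visit. It follows that $\E_0|\cP|\ge cN$.

Proposition~\ref{prop:visits} now gives
\[
cN\le C\ell(n_0+n'/K)\le C\ell N(q+2)/K .
\]
Thus $q+2\ge cK/\ell$, which proves the theorem for $C_3$ large. \qed

\section{Number of visits to the valley}\label{sec:visits}

In this section we prove Proposition~\ref{prop:visits}, so $\theta=0$. For $i\in[K]$, define the positions at which coordinate $i$ has been active, and the distance from a new query to them:
\[
Y_i^t=\{u^{t'}:t'\le t,\ i\in A_{t'}\},\qquad \Delta_i^t=\dist(u^t,Y_i^{t-1}).
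\]
For $a\ge0$, let
\begin{align*}
N(a)&=\big|\{(i,t):i\in A_t,\ \Delta_i^t>a\}\big|,\\
F&=\big|\{(i,t)\in[K]\times\cP:\dist(u^t,Y_i^n)>2\lambda\}\big|.
\end{align*}
Thus $N(a)$ counts the advances of length greater than $a$. The variable $F$ counts the coordinates that are placed in the valley at a kept visit although they are never active nearby.

We say that coordinate $i$ is \emph{uncovered at} $u$ when $W_{i,j}$ is uncovered on $B_{\rho_j}(u)$ for every $j$.

\begin{lemma}\label{lem:fresh}
Suppose that each coordinate has been uncovered adaptively at no more than $2n$ lattice positions. Let $u$, $z$ and $S\subset[K]$ be determined by the observations. Assume that, for each $i\in S$, $u$ is at distance at least $\ell\rho_j$ from all positions at which $i$ has been uncovered. Then, conditionally on the observations, the variables $|z_i-b_i(u)|$, $i\in S$, are independent and have densities bounded by $\frac65\,4^j$.
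\end{lemma}
\begin{proof}
By the Markov property, the $b_i(u)$ are conditionally independent and Gaussian. By Lemma~\ref{lem:field}(ii), the part of $W_{i,j}$ that has not been uncovered contributes a variance of at least $16^{-j}(1-2nC\e^{-\ell^2/64})\ge16^{-j}/2$.
\end{proof}

The lemma cannot be applied directly to the algorithm, because each answer also shows that the other coordinates are inactive. We remove this conditioning by summing over guesses of the active sets. Guessing all of them would cost up to $2^K$ per query. We therefore uncover the coordinates with $\Delta_i^t\le a$ without guessing, and we guess only the others.

Let $\QQ$ be the experiment $\PP_0$ with the $n_0$ draws replaced by independent draws from $\mu$.

\begin{lemma}\label{lem:exp}
Let $0\le j\le J$, $h=\ell\rho_j$ and $a\in[0,\lambda]$. Then
\[
\E_\QQ\exp\big[N(a+h)-\ell\{N(a)-N(a+h)\}+F\big]\le\exp\{n(\ell+2^j)\}.
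\]
\end{lemma}
\begin{proof}
Condition on the seed, the draws and $W_\star$. Under $\QQ$, they are independent of the noises $W_{i,j}$.

\emph{Step 1: simulation from a guess.} Fix a sequence $\omega=(\omega_1,\dots,\omega_n)$ of subsets of $[K]$. We simulate a run as follows, using the same notation for the simulated quantities. At step $t$, the earlier answers determine the query and the distances $\Delta_i^t$. Set
\[
I_t=\{i:\Delta_i^t\le a\},\qquad R_t=I_t\cup\omega_t,\qquad S_t=\{i\in\omega_t:\Delta_i^t>a+h\}.
\]
Uncover the coordinates in $R_t$ at $u^t$. Put $A_t=A(w^t_{R_t})$, and declare a visit if $|w^t_{R_t}|_\infty\le1/4$. Compute the answer as in Section~\ref{sec:run}, and add $u^t$ to $Y_i$ for $i\in A_t$. The step is \emph{consistent} if $R_t\ne\emptyset$ and $\omega_t=A_t\setminus I_t$. The simulation stops at the first inconsistent step.

Let $\omega^*_t=\{i\in A_t:\Delta_i^t>a\}$, computed in the true run. By Lemma~\ref{lem:max}(ii) and induction, the simulation with $\omega=\omega^*$ is consistent and reproduces the true run. For this sequence,
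\begin{equation}\label{eq:true}
\sum_t|S_t|=N(a+h),\qquad\sum_t|\omega_t\setminus S_t|=N(a)-N(a+h).
\end{equation}

\emph{Step 2: probability of a consistent step.} Keep $\omega$ fixed and suppose that the steps before $t$ are consistent. Every position at which $i$ has been uncovered is then within distance $a$ of $Y_i^{t-1}$. For $i\in S_t$, the point $u^t$ is farther than $h$ from all these positions, so Lemma~\ref{lem:fresh} applies.

Let $r=|S_t|\ge1$. Consistency implies $S_t\subset A(w^t_{R_t})$, and hence the inequality of Lemma~\ref{lem:max}(iii). Choose the coordinate of $S_t$ with the smallest absolute value, and condition on that value. The other $r-1$ absolute values must lie in a simplex of volume $(2\delta)^{r-1}/(r-1)!$. The conditional probability that step $t$ is consistent is therefore at most
\[
p_r=\frac{r\,(4^{j+1}\delta)^{r-1}}{(r-1)!}.
\]
We set $p_0=1$.

\emph{Step 3: summation over the guesses.} Give step $t$ the weight $\e^{|S_t|-\ell|\omega_t\setminus S_t|}$ if it is consistent, and $0$ otherwise. Let $\Omega_t$ be the product of the first $t$ weights. For fixed $\omega_1,\dots,\omega_{t-1}$, the sum over $\omega_t$ of the conditional expectation of the weight is at most
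\begin{align*}
(1+\e^{-\ell})^K\sum_{r=0}^K\binom Kr\e^rp_r
&\le\e\Big\{1+\e K\sum_{k\ge0}\frac{(4^{j+1}\e K\delta)^k}{(k!)^2}\Big\}\\
&\le\e\big\{1+\e K\exp(2^{j+2}\sqrt{\e/\ell})\big\}\le\e^{\ell+2^j}.
\end{align*}
Here we used $K\delta=1/\ell$, the bound $\sum_kx^k/(k!)^2\le\e^{2\sqrt x}$, and \eqref{eq:sizes}. By induction,
\begin{equation}\label{eq:sum}
\sum_\omega\E[\Omega_n]\le\e^{n(\ell+2^j)}.
\end{equation}

\emph{Step 4: the pairs counted by $F$.} For fixed $\omega$, suppose that all $n$ steps are consistent. The observations determine the simulated set $\cP$ and the pairs $(i,t)$ counted by the simulated $F$. For such a pair, $u^t$ is farther than $2\lambda-a\ge\lambda$ from every position at which $i$ has been uncovered. It is also at distance at least $6\lambda$ from the other kept visits.

Uncover these pairs one at a time. Since $\lambda\ge\ell\rho_0$, Lemma~\ref{lem:fresh} with $j=0$ shows that each satisfies $|z_i^t-b_i(u^t)|\le1/4$ with conditional probability at most $3/10<1/\e$. Let $\mathcal E$ be the event that they all do. Then $\E[\Omega_n\e^F\mathbf 1_{\mathcal E}]\le\E[\Omega_n]$.

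For $\omega=\omega^*$, the event $\mathcal E$ holds by the definition of a visit. By \eqref{eq:true}, the exponential in the statement is thus one of the terms of $\sum_\omega\Omega_n\e^F\mathbf 1_{\mathcal E}$. All the terms are nonnegative, so \eqref{eq:sum} proves the lemma.
\end{proof}

The last lemma is deterministic. It says that reaching many separated positions requires a large total advance.

\begin{lemma}\label{lem:pack}
Let $i\in[K]$, and let $Y\subset Y_i^n$ have mutual distances at least $2\lambda$. Then
\[
|Y|\le\sum_{t:\,i\in A_t}1\wedge(\Delta_i^t/\lambda).
\]
\end{lemma}
\begin{proof}
The quantity $\sum_{v\in Y}\{\lambda-\dist(v,Y_i^t)\}_+$ increases from $0$ to $\lambda|Y|$ as $t$ goes from $0$ to $n$. It changes only when $i\in A_t$. At most one $v\in Y$ is at distance less than $\lambda$ from $u^t$. By the triangle inequality, its term increases by at most $\lambda\wedge\Delta_i^t$.
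\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:visits}]
By Proposition~\ref{prop:good}, $\KL(\PP_0\,|\,\QQ)\le n_0K\ell$ for the joint laws of the fields, the draws and the seed. We combine Lemma~\ref{lem:exp} with the entropy inequality $\E_0[X]\le\log\E_\QQ[\e^X]+\KL(\PP_0\,|\,\QQ)$. With $h=\ell\rho_j$ and $Q_j=n(\ell+2^j)+n_0K\ell$, this gives
\[
(1+\ell)\,\E_0N(a+h)-\ell\,\E_0N(a)+\E_0F\le Q_j,\qquad a\in[0,\lambda].
\]
Put $v_k=\E_0N(kh)+\E_0F-Q_j$, and note that $\ell^3h=2^{-j}\lambda$. Then $(1+\ell)v_{k+1}\le\ell v_k$ for $0\le k<\ell^3$, and $v_0\le2nK$. By \eqref{eq:sizes}, $v_{\ell^3}\le2nK\e^{-\ell^2/2}\le1$. In other words,
\begin{equation}\label{eq:scale}
\E_0N(2^{-j}\lambda)+\E_0F\le Q_j+1,\qquad0\le j\le J.
\end{equation}

We now count the $K|\cP|-F$ pairs $(i,t)\in[K]\times\cP$ with $\dist(u^t,Y_i^n)\le2\lambda$. For each of them, choose a point of $Y_i^n$ within $2\lambda$ of $u^t$. For fixed $i$, these points have mutual distances at least $2\lambda$. Lemma~\ref{lem:pack} and a dyadic decomposition give
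\[
K|\cP|-F\le\sum_t\sum_{i\in A_t}1\wedge(\Delta_i^t/\lambda)\le nK2^{-J}+\sum_{j=1}^J2^{1-j}N(2^{-j}\lambda).
\]
Take expectations and use \eqref{eq:scale}, $2^J>K$ and $J\le2\ell$. We obtain
\[
K\,\E_0|\cP|\le Q_0+1+n+\sum_{j=1}^J2^{1-j}(Q_j+1)\le C\ell\,(n+n_0K).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AI} A.~Andoni and P.~Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. \emph{FOCS}, 2006.

\bibitem{AC} R.~Assaraf and M.~Caffarel. Zero-variance principle for Monte Carlo algorithms. \emph{Phys. Rev. Lett.} 83, 1999.

\bibitem{Bak} N.~S. Bakhvalov. On the approximate calculation of multiple integrals, 1959. English translation in \emph{J. Complexity} 31, 2015.

\bibitem{Ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, Cambridge University Press, 1997.

\bibitem{BIMNS} D.~Belomestny, L.~Iosipoi, \'E.~Moulines, A.~Naumov and S.~Samsonov. Variance reduction for Markov chains with application to MCMC. \emph{Stat. Comput.} 30, 2020.

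\bibitem{Ber} S.~M. Berman. Local nondeterminism and local times of Gaussian processes. \emph{Indiana Univ. Math. J.} 23, 1973.

\bibitem{BGP} G.~Braun, C.~Guzm\'an and S.~Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. \emph{IEEE Trans. Inform. Theory} 63, 2017.

\bibitem{BDMMR} N.~Brosse, A.~Durmus, S.~Meyn, \'E.~Moulines and A.~Radhakrishnan. Diffusion approximations and control variates for MCMC. arXiv:1808.01665.

\bibitem{CBL} N.~S. Chatterji, P.~L. Bartlett and P.~M. Long. Oracle lower bounds for stochastic gradient sampling algorithms. arXiv:2002.00291.

\bibitem{CDLLN} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu and S.~Narayanan. Query lower bounds for log-concave sampling. \emph{J. ACM} 71, 2024.

\bibitem{DK} P.~Dellaportas and I.~Kontoyiannis. Control variates for estimation based on reversible Markov chain Monte Carlo samplers. \emph{J. R. Stat. Soc. B} 74, 2012.

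\bibitem{EL} A.~Eberle and F.~L\"orler. Non-reversible lifts of reversible diffusion processes and relaxation times. arXiv:2402.05041.

\bibitem{GLL} R.~Ge, H.~Lee and J.~Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. \emph{STOC}, 2020.

\bibitem{GN} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity} 31, 2015.

\bibitem{HL} M.~Hird and S.~Livingstone. Quantifying the effectiveness of linear preconditioning in Markov chain Monte Carlo. \emph{J. Mach. Learn. Res.} 26, 2025.

\bibitem{Hu} J.~Hu, L.~Chen, G.~Kim, J.~Choi, B.~Han and D.~Y. Eun. Score-repellent Monte Carlo: toward efficient non-Markovian sampler with constant memory in general state spaces. arXiv:2604.22948.

\bibitem{LTD} S.~Liu, M.~Titsias and P.~Dellaportas. Transformed samplers with variance reduction. arXiv:2610.10870.

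\bibitem{LW} J.~Lu and L.~Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. \emph{Ann. Appl. Probab.} 32, 2022.

\bibitem{MBD} L.~Madden, S.~Becker and E.~Dall'Anese. Bounds for the tracking error of first-order online optimization methods. \emph{J. Optim. Theory Appl.} 189, 2021.

\bibitem{MN} P.~Math\'e and E.~Novak. Simple Monte Carlo and the Metropolis algorithm. \emph{J. Complexity} 23, 2007.

\bibitem{MSI} A.~Mira, R.~Solgi and D.~Imparato. Zero variance Markov chain Monte Carlo for Bayesian estimators. \emph{Stat. Comput.} 23, 2013.

\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{OGC} C.~J. Oates, M.~Girolami and N.~Chopin. Control functionals for Monte Carlo integration. \emph{J. R. Stat. Soc. B} 79, 2017.

\bibitem{OAI} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, \texttt{github.com/openai/math}, 2026.

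\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{WSC} K.~Wu, S.~Schmidler and Y.~Chen. Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. \emph{J. Mach. Learn. Res.} 23, 2022.

\bibitem{ZS} H.~Zhou and T.~Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:field}}\label{app}

The period $5m$ exceeds four times the radius of every ball considered. Each ball therefore embeds in $\T$, and a lift of one ball meets at most one lift of another. We may compute the integrals in $\R^m$, after rescaling to $\rho=1$.

If $V$ is rotation invariant in $\R^m$ with $|V|\le R$, and $e$ is a unit vector, the bound on spherical caps \cite[Lemma~2.2]{Ball} gives
\begin{equation}\label{eq:cap}
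\PP(\langle V,e\rangle\ge t)\le\exp\{-mt^2/(2R^2)\},\qquad t\ge0.
\end{equation}
Let $V$ be uniform in the ball of radius $\sqrt m$, and let $T=m-|V|^2$. Then $\PP(T>t)=(1-t/m)_+^{m/2}\le\e^{-t/2}$ and $\PP(T>1)\ge1/2$. Each moment of $T$ is thus bounded above and below independently of $m$. By \eqref{eq:cap}, each absolute moment of $\langle V,e\rangle$ is bounded independently of $m$.

(i) For unit vectors $e_1,\dots,e_r$ with $r\le3$, the derivative $\partial_{e_1}\cdots\partial_{e_r}(m-|v|^2)^4$ is a polynomial in $m-|v|^2$, $\langle v,e_i\rangle$ and $\langle e_i,e_k\rangle$, with absolute coefficients. The moment bounds give
\[
\|\partial_{e_1}\cdots\partial_{e_r}\varphi_\rho\|_{\mathrm L^2}\le C\rho^{-r}.
\]
The mean-square derivatives of $\xi$ up to order two are therefore Gaussian and Lipschitz in $\mathrm L^2$. Kolmogorov's criterion provides a $\mathrm C^2$ version.

For $r\in\{1,2\}$ and unit vectors $p,e$, let $\zeta(u,p,e)=\rho^r\partial_e^r\langle p,\xi\rangle(u)$. This centered Gaussian process has variance at most $C$, and its increments satisfy
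\[
\|\zeta(u,p,e)-\zeta(u',p',e')\|_{\mathrm L^2}\le C\{\dist(u,u')/\rho+|p-p'|+|e-e'|\}.
\]
Since $\rho\ge1/m$, the covering numbers of the index set in the $\mathrm L^2$ metric satisfy $\mathcal N(t)\le(Cm/t)^{3m}$ for $t\leq C$. Dudley's inequality \cite[Theorem~8.1.3]{Ver} states that $\E\sup\zeta\le C\int_0^\infty\sqrt{\log\mathcal N(t)}\,\dd t$. This is at most $C\sqrt{m\log m}$. The norm of a linear or symmetric bilinear form is attained on the diagonal, and $\zeta$ is odd in $p$, so (i) follows.

(ii) Let $a=\dist(u,u')/\rho$. We may assume $a\ge2$. The integral equals
\[
\E\big[T^8\,\mathbf 1\{|V-ae|^2\le m+1\}\big]\big/\E[T^8].
\]
The event in this formula is $\{T+2a\langle V,e\rangle\ge a^2-1\}$. It implies $T\ge a^2/4$ or $\langle V,e\rangle\ge a/4$, so its probability is at most $2\e^{-a^2/32}$. The Cauchy--Schwarz inequality gives (ii).

(iii) The quantity $(\int\varphi_\rho)^2$ is the volume of the support of $\varphi_\rho$ multiplied by $(\E T^4)^2/\E T^8$. The volume of $B_\rho(0)$ exceeds that of the support by the factor $(1+1/m)^{m/2}\le\sqrt\e$.

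(iv) Place the common point at the origin. The ball of radius $\sqrt{m+3}$ has volume at most $\e$ times that of the ball of radius $\sqrt{m+1}$. Let $V$ be uniform in the latter. If $|V+u_i|^2>m+3$, then $2\langle V,u_i\rangle>2-a^2\ge1$. By \eqref{eq:cap}, this has probability at most $\e^{-1/(16a^2)}$. Summing over $i$ bounds the volume of the part of the union outside the larger ball, and proves (iv). \qed

\end{document}
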